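# Monotone stochastic search for the global minimum of a rough Gaussian function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone random search stores one point, perturbs it, and keeps the better of the two. We study its speed when the problem function is a fractional Brownian field, or a Gaussian field with a comparable spectrum, on $[0,1]^d$ with Hurst index $H\in(0,1)$. A time-independent step distribution reaches the global minimum to accuracy $\varepsilon$, with any fixed confidence, in $O(\log^{1+d/H}(1/\varepsilon))$ evaluations. Among step densities whose radial nonincreasing majorants have uniformly bounded integrals, no predetermined time-dependent schedule improves this order. In the same class, every adaptive choice of the steps needs at least order $\log^{d/H}(1/\varepsilon)$ evaluations. The results are applied to the step distribution of the grenade explosion method and to the evolution strategy $(1+1)$.

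*Keywords:* Stochastic optimization; Global optimization; Average-case complexity; Fractional Brownian field; Grenade explosion method; Evolution strategy

## 1. Introduction

Random search is meant for functions which have many local minima and no useful derivatives. Let $A=[0,1]^d$ and let $f:A\to\mathbb R$ be continuous. The simplest method forms a trial point $Z_t=X_t+Y_t$ and puts

$$X_{t+1}=\begin{cases}Z_t,&\text{if } Z_t\in A \text{ and } f(Z_t)<f(X_t),\\ X_t,&\text{otherwise.}\end{cases}\tag{1.1}$$

Tarłowski [16] proved general convergence theorems for nonautonomous recursions $X_{t+1}=T_t(X_t,Y_t)$ with continuous $f$, and applied them to the grenade explosion method and to elitist evolution strategies. These theorems are qualitative, and no rate can hold uniformly over all continuous functions. This leaves two questions. How fast is (1.1) on a typical rough function? How much is gained by letting the distribution of $Y_t$ vary?

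We take the typical function to be a Gaussian field of roughness $H\in(0,1)$. This includes Brownian motion, the classical average-case model of global optimization. Write $n$ for $\log_2(1/\varepsilon)$. We prove that a step whose scale is chosen uniformly among order $n$ dyadic scales attains accuracy $\varepsilon$ in $O(n^{1+d/H})$ evaluations, with any fixed confidence.

The lower bounds need a regularity condition on the steps, satisfied by all isotropic unimodal densities. Under this condition the order $n^{1+d/H}$ is optimal among predetermined schedules, so nonautonomy gains at most a constant factor. Adaptation to the observed values gains at most a factor of order $n$. The lower bounds concern the recursion (1.1), not population methods, and we do not prove that the adaptive bound is attained.

Two lines of earlier work are closest. The first studies (1.1) on deterministic functions. Nekrutkin and Tikhomirov [14], see also [17], obtained $O(n^2)$ steps for a homogeneous search and $O(n\log n)$ for an inhomogeneous one, when the sublevel sets fill a fixed fraction of balls around the minimizer. Dietzfelbinger, Rowe, Wegener and Woelfel [8] proved that the square of the logarithm is optimal in a homogeneous one-dimensional model. Tikhomirov [18] proved a lower bound of order $n$ for symmetric Markov search. Spreading the steps over logarithmic scales, and dividing the run into stages, are ideas from this line of work.

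The second line concerns Brownian motion. Nonadaptive methods have mean error of order at least $t^{-1/2}$ after $t$ evaluations [15]. Calvin [4] reached the order $t^{-1+\delta}$ in distribution with bounded memory. With unbounded memory every polynomial order is possible [6], and Grill, Valko and Munos [9] need only $O(n^2)$ evaluations. Calvin [5] gave a lower bound of order $n\log n$ for general algorithms under a conditioned Wiener measure. Fast rates for other Gaussian fields were obtained in [7] under smoothness and nondegeneracy assumptions, which fail here.

For Brownian motion our results give the exact order $n^3$ for a method which stores one point and only compares values. We know of no earlier superpolynomial rate for such a method on these fields, in any dimension.

The running time is governed by near ties. At distance $r$ from the minimizer, a competing point within $\delta r^H$ of the minimum occurs with probability of order $\delta$, on average over scales. Among $n$ scales the closest tie therefore has $\delta\approx1/n$. Resolving it takes $\delta^{-d/H}$ steps of length about $r$, and a predetermined schedule has to provide them at most scales. We have no explicit description of a general field near its minimum, so the proofs rest on Gaussian perturbations. The upper estimate for ties adapts the isolation and winner-gap arguments of [13,3]. The lower bound ends with a change of measure on an unobserved region, a familiar device in information-based complexity.

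The main results are stated in Section 2. Sections 3 and 4 develop the required properties of the field, and Section 5 deduces the theorems. The applications in Sections 6 and 7 use only the theorems and inequality (4.2).

## 2. Theorem 1 and Theorem 2

We write $|\cdot|$ for the maximum norm, $B(z,r)=\{x\in A:|x-z|\le r\}$, and $r_k=2^{-k}$. The following assumption holds throughout.

**(A)** $f$ is a continuous centered Gaussian field with
$$E(f(x)-f(y))^2=\int_{\mathbb R^d}|e^{i\omega\cdot x}-e^{i\omega\cdot y}|^2s(\omega)\,d\omega ,$$
where $s$ is even and, for some $H\in(0,1)$ and $c_0,C_0>0$,
$$c_0(1+|\omega|)^{-d-2H}\le s(\omega)\le C_0|\omega|^{-d-2H}.$$

Examples are Lévy's fractional Brownian field and the Matérn fields of smoothness $H<1$. A continuous Gaussian process whose increments have positive variance almost surely has a unique minimizer on any given nonempty compact set [11, Lemma 2.6]. Let $x^\star$ be the minimizer on $A$, and put
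$$e_t=f(X_t)-f(x^\star).$$

The step $Y_t$ in (1.1) is drawn from a distribution $\nu_t$. The method is *scheduled* if the sequence $(\nu_t)$ is deterministic. It is *adaptive* if $\nu_t$ is a measurable function of a random seed, of $X_0,Y_0,\dots,Y_{t-1}$, and of the differences $f(Z_j)-f(X_0)$ for those $j<t$ with $Z_j\in A$. The initial point, the seed and the independent uniform variables used to draw the steps form the *internal randomness*, which is independent of $f$. Probabilities refer to both sources of randomness.

We use two conditions on the steps.

**(B)** For an integer $n\ge1$ and some $\kappa>0$, every $\nu_t$ satisfies
$$\nu_t(dy)\ge\kappa\max(|y|,2^{-n})^{-d}\,dy\quad\text{on }\{|y|\le1\}.$$

**(C)** Every $\nu_t$ has a density bounded by $q_t(|y|)$, where $q_t$ is nonincreasing and $\int_{\mathbb R^d}q_t(|y|)\,dy\le\Lambda$.

Condition (C) is preserved by scaling and by mixing. It holds with $\Lambda=d^{d/2}$ for every density which is a nonincreasing function of the Euclidean norm. Unless indicated otherwise, constants depend only on $d,H,c_0,C_0,\Lambda$, and $c,C$ may change between occurrences.

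**Theorem 1.** *Assume (A) and (B), and let $1\le\kappa T\le2^{dn}$. With probability at least $1-Cn(\kappa T)^{-H/d}$,*
$$|X_T-x^\star|\le2^{-n}\quad\text{and}\quad e_T\le C\sqrt n\,2^{-Hn}.$$
*This remains true if $X_0$ depends on $f$.*

**Theorem 2.** *Assume (A) and (C). Put $\gamma=1+d/H$ for scheduled methods and $\gamma=d/H$ for adaptive methods. The following bounds are uniform over the respective class.*

(i) *For every $\eta>0$ there are $c_\eta>0$ and $n_\eta$ such that*
$$P(e_T\le2^{-n})\le\eta\qquad\text{if } n\ge n_\eta,\quad T\le c_\eta n^\gamma .$$

(ii) *For all sufficiently large $n$,*
$$P(e_T>2^{-n})\ge c\,(n^\gamma/T)^{H/d}\qquad\text{if } n^\gamma\le T\le2^{n/4}.$$

To compare the theorems, let $\nu^{(n)}$ be the law of $2^{-J}V$, where $J$ is uniform on $\{0,\dots,n\}$ and $V$ is independent and uniform on $[-1,1]^d$. It satisfies (C) with $\Lambda=1$. Considering the largest $j\le n$ with $|y|\le r_j$ shows that it satisfies (B) with $\kappa=4^{-d}/(n+1)$. Theorem 1 for $\nu^{(\lceil2n/H\rceil)}$ and Theorem 2(ii) give the following.

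**Corollary.** *Assume (A). Let $n$ be large and $n^{1+d/H}\le T\le2^{n/4}$. The infimum of $P(e_T>2^{-n})$ over scheduled methods satisfying (C) lies between two positive constant multiples of*
$$\big(n^{1+d/H}/T\big)^{H/d}.$$
*A time-independent step distribution attains this order.*

Knowledge of $H$ and of the accuracy matters little. The single distribution with $P(J=j)$ proportional to $(j+2)^{-1}\log^{-2}(j+2)$ satisfies (B) for every $n\ge2$, with $\kappa=c/(n\log^2n)$. It loses at most a factor of order $\log^2 n$ in time.

## 3. Gaussian tools

Only increments of $f$ matter, so we regard $f$ modulo constants. Let $W$ be an isonormal Gaussian process on the real Hilbert space of square integrable functions with $h(-\omega)=\overline{h(\omega)}$. We take $W$ independent of the internal randomness and realize the field as
$$f(x)-f(0)=W\big((e^{-i\omega\cdot x}-1)\sqrt s\,\big).$$

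For a real smooth compactly supported function $\psi(x)=\int e^{i\omega\cdot x}\hat\psi(\omega)\,d\omega$, put $h_\psi=\hat\psi/\sqrt s$. We abbreviate $W(\psi)=W(h_\psi)$ and $\langle\psi,\psi'\rangle=\langle h_\psi,h_{\psi'}\rangle$, with norm $\|\psi\|$. Then
$$\operatorname{Cov}\big(W(\psi),f(x)-f(y)\big)=\psi(x)-\psi(y).\tag{3.1}$$
Translating $W$ by $-uh_\psi$ replaces $f$ by $f-u\psi$. The Cameron–Martin formula [10, Chapter 14] states that, for measurable $F\ge0$,
$$EF(W)=E\Big[F(W-uh_\psi)\,e^{uW(\psi)-u^2\|\psi\|^2/2}\Big].\tag{3.2}$$

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ which equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Fix an integer $N\ge1$, and let $\Gamma=A\cap r_N\mathbb Z^d$. Write $[x]$ for the point of $\Gamma$ nearest to $x$, with a fixed rule in case of equality, and put $z^\star=[x^\star]$. For $z\in\Gamma$ and $0\le k\le N$ define
$$\psi_k^z(x)=r_k^H\varphi\Big(\frac{x-z}{r_k}\Big),\qquad W_k(z)=W(\psi^z_k),\qquad O_k(z)=r_k^{-H}\max_{x,y\in B(z,r_k)}\big(f(x)-f(y)\big).$$

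For $j\le k$, the lower bound in (A) gives
$$|\langle\psi_j^z,\psi_k^z\rangle|\le C(r_jr_k)^{d+H}\int|\hat\varphi(r_j\omega)|(1+|\omega|)^{d+2H}d\omega\le C(r_k/r_j)^{d+H}.\tag{3.3}$$
The upper bound in (A) gives $E(f(x)-f(y))^2\le C|x-y|^{2H}$. Use (3.1) with $x=z$ and $|y-z|=2r_k$, and the Cauchy–Schwarz inequality. Together with (3.3), this yields
$$c\le\|\psi_k^z\|\le C.\tag{3.4}$$

The first lemma controls all scales together, simultaneously at every grid point. It therefore applies at the random point $z^\star$.

**Lemma 1.** *Let*
$$Q=\max_{z\in\Gamma}\sum_{k=0}^N\big(1+O_k(z)^2+W_k(z)^2\big).$$
*There is a constant $C_1$ such that $EQ\le C_1N$ and $P(Q>C_1N)\le4^{-N}$.*

**Proof.** Fix $z$. For points $x_k,y_k\in B(z,r_k)$ let $\Delta_k=r_k^{-H}(f(x_k)-f(y_k))$. Put $\alpha=\frac12\min(H,1-H)$. Since $\min(1,v)\le v^{H+\alpha}$, for $j\le k$ we have
$$|E\Delta_j\Delta_k|\le Cr_j^{-H}r_k^{\alpha}\int\min(1,r_j|\omega|)\,|\omega|^{-d-H+\alpha}d\omega\le C(r_k/r_j)^\alpha .$$
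By this estimate and (3.3), the variables $\sum_k(b_k\Delta_k+b_k'W_k(z))$ with $\sum_k(b_k^2+b_k'^2)\le1$ have variance at most $C$. Their supremum, over the coefficients and the points, is
$$Q_z=\Big(\sum_k\big(O_k(z)^2+W_k(z)^2\big)\Big)^{1/2}.$$

The Borell–TIS inequality says that the supremum of a bounded centered Gaussian process with variances at most $v$ exceeds its mean by $u$ with probability at most $e^{-u^2/2v}$. Together with Dudley's entropy bound, applied after rescaling $B(z,r_k)$, it gives $EO_k(z)^2\le C$; see [1, Theorems 1.3.3 and 2.1.1]. Thus $EQ_z\le C\sqrt N$. A second application and a union bound give
$$P\big(\max_zQ_z>C\sqrt N+u\big)\le(2^N+1)^de^{-cu^2}.$$
Both assertions follow. ∎

Next we isolate one Gaussian coordinate. For fixed $k,z$, write $\psi=\psi_k^z$ and
$$f=g-\xi\psi,\qquad \xi=\xi_k(z)=-W_k(z)/\|\psi\|^2 .$$
By (3.1), $g$ is measurable with respect to $\mathcal G_k^z=\sigma(W(h):h\perp h_\psi)$, which is independent of $\xi$. Since $\psi$ is constant on $B(z,r_k)$, the increments of $f$ on this ball are $\mathcal G_k^z$-measurable.

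Let $\theta_k(z)\in[-\infty,\infty]$ be the infimum of those $v$ for which $g-v\psi$ has a unique minimizer $x$ on $A$, and $[x]=z$. The function $\psi$ is maximal at such an $x$, so increasing $v$ preserves the unique minimizer. Hence $\theta_k(z)$ is $\mathcal G_k^z$-measurable and, up to null sets,
$$\{z^\star=z\}=\{\xi_k(z)>\theta_k(z)\}.\tag{3.5}$$

**Lemma 2.** *Fix $k$. For each $z\in\Gamma$, let $u_z\ge0$ be $\mathcal G_k^z$-measurable. Each of the sums*
$$\sum_zP\big(0\le\xi_k(z)-\theta_k(z)\le u_z\big),$$
$$\sum_zP\big(0\le\theta_k(z)-\xi_k(z)\le u_z,\ \ u_z(1+|W_k(z)|)\le1\big)$$
*is at most $C\,E\big[u_{z^\star}(1+|W_k(z^\star)|)\big]$.*

**Proof.** If $G$ is standard normal, then
$$P(\vartheta\le G\le\vartheta+v)\le v\,E\big[(1+|G|)1_{G>\vartheta}\big].$$
Indeed, for $\vartheta\ge0$ the density at $\vartheta$ equals $E[G1_{G>\vartheta}]$. For $\vartheta<0$ the density is everywhere smaller than $1/2\le P(G>\vartheta)$. Apply this conditionally on $\mathcal G_k^z$, with $G=\|\psi\|\xi$, $\vartheta=\|\psi\|\theta_k(z)$ and $v=\|\psi\|u_z$. Summing over $z$ and using (3.4) and (3.5) proves the first bound.

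On the event in the second sum, $v|G|\le1$ and $v\le C$. The normal density at $G$ is then at most $C$ times the density at $G+v$. So each term of the second sum is at most $C$ times the corresponding term of the first. ∎

## 4. Gaps and ties

Define the normalized gap at scale $k$ by
$$a_k=r_k^{-H}\big(\min\{f(y):y\in A,\ |y-z^\star|\ge r_k\}-f(x^\star)\big),$$
with $\min\emptyset=\infty$. Given $\delta\in(0,1]$, we say that there is a *tie at $k$* if $a_k\le\delta$.

**Lemma 3.** *Let $k<N$. For each $z$, let $u_z\ge0$ be a measurable function of the increments of $f$ on $B(z,r_{k+1})$. Then*
$$P(a_k\le u_{z^\star})\le C\,E\big[u_{z^\star}(1+|W_{k+1}(z^\star)|)\big].\tag{4.1}$$
*In particular, for every number $u>0$,*
$$\sum_{k<N}P(a_k\le u)\le CuN.\tag{4.2}$$

**Proof.** Suppose that $z^\star=z$ and $a_k\le u_z$. Some $y$ with $\psi_{k+1}^z(y)=0$ then satisfies $f(y)\le f(x^\star)+u_zr_k^H$. If $v>2u_z$, the function $f+v\psi_{k+1}^z$ is larger everywhere on $B(z,r_{k+1})$ than at $y$. Consequently
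$$0\le\xi_{k+1}(z)-\theta_{k+1}(z)\le2u_z.$$
Lemma 2 gives (4.1), and Lemma 1 then gives (4.2). ∎

The next lemma shows that ties do occur at this frequency. Call a set of scales *sparse* if its distinct elements differ by at least $2/H$.

**Lemma 4.** *Let $b>0$, and let $S\subset\{2,\dots,N\}$ be sparse with at least $bN$ elements. Let $P_0$ be the probability that there is no tie in $S$. For some $c_b>0$,*
$$1-P_0\ge c_b\,\delta N\,(P_0-4^{-N}).$$

**Proof.** Put $L=(2C_1/b)^{1/2}$. For $k\in S$ and $z\in\Gamma$ define
$$F_{k,z}=\{z^\star=z,\ \text{no tie in }S,\ O_{k-1}(z)\le L,\ |W_k(z)|\le L\},$$
$$G_{k,z}=\{z^\star=z,\ k\text{ is the largest element of }S\text{ with a tie}\}.$$
If $Q\le C_1N$, at most $bN/2$ indices violate one of the two bounds by $L$ at $z^\star$. Moreover, the events $G_{k,z}$ are disjoint. Therefore
$$\sum_{k,z}P(F_{k,z})\ge\tfrac12bN(P_0-4^{-N}),\qquad\sum_{k,z}P(G_{k,z})=1-P_0 .$$
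It suffices to prove $P(G_{k,z})\ge c_L\delta P(F_{k,z})$ for some $c_L>0$.

Condition on $\mathcal G_k^z$, and suppose that $F_{k,z}$ has positive conditional probability. Choose a value $\xi_0$ of $\xi$ for which it holds with a unique minimizer $x^\star$. With this point fixed, put
$$a(v)=r_k^{-H}\Big(\min_{y\in A,\,|y-z|\ge r_k}(g-v\psi)(y)-(g-v\psi)(x^\star)\Big).$$
This function is nondecreasing and $1$-Lipschitz, and $a(\xi_0)>\delta$. Since $k\ge2$, some $y\in A$ has $|y-z|=2r_k$. Evaluating at this point gives $a(\xi_0-L)\le0$. Hence $\delta/2\le a\le\delta$ on an interval $I\subset[\xi_0-L,\xi_0]$ of length at least $\delta/2$.

Let $\xi\in I$. The increments on $B(z,r_k)$ are the same as for $\xi_0$. Thus $x^\star$ is still the unique minimizer, and there is a tie at $k$.

Consider $j\in S$ with $j>k$. Points of $B(z,r_k)$ at distance at least $r_j$ from $z$ still exceed the minimum by more than $\delta r_j^H$. Points outside $B(z,r_k)$ exceed it by at least $\delta r_k^H/2>\delta r_j^H$. So there is no tie at $j$, and $G_{k,z}$ holds.

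By (3.4), $|\xi|\le CL$ on $I$, and the density of $\xi$ there is bounded below in terms of $L$. This proves the required inequality. ∎

For the lower bound we need ties with a simple geometry. Fix $K\ge2$ and $D\ge1$. In the rest of this section $n$ is sufficiently large in terms of $K$ and $D$, and
$$N=\lceil n/H\rceil,\qquad 2^{-n/3}\le\delta\le D/n,\qquad 2\le k\le n/2 .$$
The constants $c,C$ do not depend on $K$ or $D$. Put
$$\ell=\Big\lfloor\frac1H\log_2\frac1{K\delta}\Big\rfloor,\qquad m=\Big\lfloor\frac1H\log_2\frac1{K^4\delta}\Big\rfloor .$$
Then $5\le m\le\ell$, $k+\ell+1<N$, and
$$K\delta\le2^{-\ell H}\le2K\delta,\qquad K^4\delta\le2^{-mH}\le2K^4\delta.\tag{4.3}$$

Call $x$ *$k$-low* if $f(x)-f(x^\star)\le3K^2\delta r_k^H$. Let $y_k$ be the almost surely unique minimizer of $f$ on $\{x\in A:|x-z^\star|\ge r_{k+2}\}$, and let $w_k=[y_k]$. A tie at $k$ is *clean* if:

1. every $k$-low point of $B(z^\star,r_{k+1})$ belongs to $B(z^\star,r_{k+m})$;
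2. $O_{k+\ell}(w_k)\le K$ and $|W_{k+\ell+1}(w_k)|\le K$;
3. $f(y_k)-f(x^\star)>2^{-n}$.

A tie gives $f(y_k)-f(x^\star)\le\delta r_k^H$, so $y_k$ is $k$-low. If property 1 also holds, it follows that
$$|y_k-z^\star|>r_{k+1},\qquad y_k\text{ is the unique minimizer of }f\text{ on }B(w_k,r_{k+3}).\tag{4.4}$$

**Lemma 5.** *The probability that some $k\in[2,n/2]$ has a tie which is not clean is at most*
$$C\delta n/K+Cn2^{-n/2}.$$

**Proof.** *Property 1.* Let $U_{k,z}$ be the event that some $x\in B(z,r_{k+1})\setminus B(z,r_{k+m})$ satisfies
$$f(x)\le\min_{B(z,r_{k+1})}f+3K^2\delta r_k^H .$$
Property 1 fails exactly on $U_{k,z^\star}$, and by (4.3) this event implies $a_{k+m}\le3K^{-2}$. Apply (4.1) with $u_z=\delta1_{U_{k,z}}$. The Cauchy–Schwarz inequality and (4.2) give
$$\sum_kP(a_k\le\delta,\ U_{k,z^\star})\le C\delta\Big(\sum_kP(a_{k+m}\le3K^{-2})\Big)^{1/2}(EQ)^{1/2}\le C\delta N/K .$$

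*Property 2.* Suppose that a tie at $k$ has property 1, and write $j=k+4$, $w=w_k$. By (4.4), for every $v>16\delta$ the function $f-v\psi_j^w$ has the unique minimizer $y_k$ on $A$. Since $w\ne z^\star$, we obtain
$$0\le\theta_j(w)-\xi_j(w)\le16\delta.\tag{4.5}$$

For $z\in\Gamma$ put
$$\widetilde W(z)=W_{k+\ell+1}(z)-\frac{\langle\psi^z_{k+\ell+1},\psi_j^z\rangle}{\|\psi_j^z\|^2}W_j(z),$$
$$u_z=16\delta\cdot1\big\{O_{k+\ell}(z)>K\ \text{ or }\ |\widetilde W(z)|>K-1\big\}.$$
Both variables are $\mathcal G_j^z$-measurable. On $\{Q\le C_1N\}$, for large $n$, relations (3.3), (3.4) and (4.3) give
$$|\widetilde W(z)-W_{k+\ell+1}(z)|\le CK\delta\sqrt N\le1,\qquad16\delta(1+|W_j(z)|)\le1 .$$
On this event, failure of property 2 implies $u_w=16\delta$. By (4.5), one of the events in the second sum of Lemma 2 then occurs at scale $j$. Furthermore,
$$u_z\le\frac{C\delta}K\big(O_{k+\ell}(z)+|W_{k+\ell+1}(z)|+|W_j(z)|\big).$$
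Summing the bound of Lemma 2 over $k$ gives at most $C\delta K^{-1}EQ\le C\delta N/K$. The event $Q>C_1N$ contributes at most $4^{-N}$.

*Property 3.* Its failure implies $a_{k+2}\le4\cdot2^{-n/2}$. By (4.2), the total probability is at most $CN2^{-n/2}$. ∎

## 5. Proofs of Theorem 1 and Theorem 2

**Proof of Theorem 1.** Take $N=2n+2$ and $L=\lfloor d^{-1}\log_2(\kappa T)\rfloor\le n$. We may assume $L\ge1$, since otherwise the assertion is trivial for large $C$.

For $1\le k\le n+1$, let $\ell_k$ be the least $\ell\in\{1,\dots,L\}$ with
$$a_k>2^{-\ell H}O_{k+\ell}(z^\star),$$
and put $\ell_k=\infty$ if there is none. By (4.1) and Lemma 1,
$$\sum_{k=1}^{n+1}P(\ell_k>\ell)\le Cn2^{-\ell H},\qquad0\le\ell\le L,$$
the case $\ell=0$ being trivial. Let $F$ be the event that all $\ell_k$ are finite. Since $d>H$, we get
$$P(F^c)\le Cn2^{-LH},\qquad E\Big[1_F\sum_k2^{d\ell_k}\Big]\le Cn2^{(d-H)L}.\tag{5.1}$$

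Fix a field in $F$, and let $D_k=B(z^\star,r_{k+\ell_k})$. This ball contains $x^\star$. By the choice of $\ell_k$, each of its points is strictly better than every point at distance at least $r_k$ from $z^\star$. Thus, once a trial point has fallen in $D_k$, the search stays in $B(z^\star,r_k)$ forever.

Divide the run into stages $k=1,\dots,n+1$, where stage $k$ ends when a trial point falls in $D_k$. During stage $k$ the current point belongs to $B(z^\star,r_{k-1})$; for $k=1$ this ball is all of $A$. Its distance to any point of $D_k$ is at most $\min(1,4r_k)$, and $D_k$ has volume at least $r_{k+\ell_k}^d$. By (B), each step ends the stage with conditional probability at least $\kappa4^{-d}2^{-d\ell_k}$.

Given the field, the stages therefore have expected total length at most $4^d\kappa^{-1}\sum_k2^{d\ell_k}$. By (5.1) and Markov's inequality, the probability that $F$ fails or that the stages are unfinished at time $T$ is at most
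$$Cn2^{-LH}+\frac{Cn2^{(d-H)L}}{\kappa T}\le Cn(\kappa T)^{-H/d}.$$
Otherwise $|X_T-x^\star|\le r_{n+1}+r_N\le2^{-n}$ and $e_T\le r_n^H\sqrt Q$. Lemma 1 completes the proof, because $4^{-N}\le(\kappa T)^{-H/d}$. No property of $X_0$ was used. ∎

**Proof of Theorem 2.** We use the parameters introduced before Lemma 5. Call the run *successful* if $e_T\le2^{-n}$, and put $\pi=P(e_T>2^{-n})$.

*Step 1: poorly sampled scales.* The shell $\{r_{k+1}<|y|\le r_k\}$ has volume at least $r_k^d$. Hence (C) gives
$$\sum_kr_k^dq_t(r_k)\le\Lambda .$$
Consider the multiples of $\lceil2/H\rceil$ in $[2,n/2]$. For a scheduled method, at least half of them satisfy
$$r_{k+2}^d\sum_{t<T}q_t(r_{k+2})\le M,\qquad M:=C_2Tn^{d/H-\gamma},\tag{5.2}$$
for a suitable constant $C_2\ge1$. For an adaptive method all of them satisfy (5.2) along every run, provided $C_2\ge\Lambda$. In both cases we obtain a deterministic sparse set $S$, with at least $cN$ elements, on which (5.2) holds.

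*Step 2: a successful run misses the competitor.* For $k\in S$ put
$$V_k=B(z^\star,r_{k+m}),\qquad V_k'=B(w_k,r_{k+\ell}).$$
A *long hit at $k$* is a step $t<T$ with $|Y_t|\ge r_{k+2}$ and $Z_t\in V_k\cup V_k'$. Given $W$, its probability is at most $CM2^{-md}\le CM(K^4\delta)^{d/H}$, by (5.2) and (4.3).

Let $\mathcal B$ be the event that some tie in $S$ is not clean or has a long hit. Lemma 5 and (4.2) yield
$$P(\mathcal B)\le C\delta n\Big(\frac1K+M(K^4\delta)^{d/H}\Big)+Cn2^{-n/2}.\tag{5.3}$$

Suppose that the run is successful, that $\mathcal B$ does not occur, and that there is a tie at $k\in S$. We claim that none of $X_0,Z_0,\dots,Z_{T-1}$ belongs to $V_k'$.

Let $V_k''$ be the set of $k$-low points outside $B(z^\star,r_{k+1})$. By property 1, every $k$-low point belongs to $V_k\cup V_k''$, and these two sets are at distance at least $r_{k+2}$. Property 2 and (4.3) show that on $V_k'$
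$$f-f(x^\star)\le\delta r_k^H+Kr_{k+\ell}^H\le3K^2\delta r_k^H .$$
The ball $V_k'$ contains $y_k\in V_k''$ and has diameter smaller than $r_{k+2}$, so $V_k'\subset V_k''$. Property 3 and success imply $X_T\in V_k$.

Once the search is at a $k$-low point, all its later positions are $k$-low. If it ever visited $V_k''$, it would later have to jump from $V_k''$ to $V_k$, which is a long hit. So it never visits $V_k''$ up to time $T$, and in particular $X_0\notin V_k'$.

A trial point $Z_t\in V_k'$ would therefore have to be rejected. Then $X_t$ would be $k$-low, hence in $V_k$, and step $t$ would be a long hit. This proves the claim.

*Step 3: changing the unobserved values.* For $k\in S$ and $w\in\Gamma$, let $E_{k,w}$ be the event that the run is successful, $\mathcal B$ does not occur, there is a tie at $k$, and $w_k=w$. On this event replace $f$ by
$$f'=f-u\psi^w_{k+\ell+1},\qquad u=2\delta\,2^{(\ell+1)H}\le4/K ,$$
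and keep the internal randomness. The functions agree on $A\setminus V_k'$, so by Step 2 the run is unchanged up to time $T$.

By (4.4), the unique minimizer of $f'$ is $y_k$, with value $f(y_k)-2\delta r_k^H$. Since $0\le f(y_k)-f(X_T)\le\delta r_k^H$, the modified outcome belongs to
$$E'_{k,w}=\{z^\star=w,\ \ \delta r_k^H\le e_T\le2\delta r_k^H\}.$$
On $E_{k,w}$ we have $|uW_{k+\ell+1}(w)|\le4$, and also $u\le2$. Thus (3.2), applied for fixed internal randomness, gives $P(E'_{k,w})\ge cP(E_{k,w})$.

The events $E'_{k,w}$ are disjoint because $S$ is sparse. Each implies failure, because $\delta r_k^H>2^{-n}$. If $R$ denotes the number of ties in $S$, summation gives
$$E\big[R\,1_{\{e_T\le2^{-n}\}\setminus\mathcal B}\big]\le C\pi.\tag{5.4}$$

*Step 4: proof of (i).* Fix an integer $J$ and take $\delta=D/n$. By (5.4),
$$1-\pi\le C/J+P(R<J)+P(\mathcal B).$$
Split $S$ into $J$ nearly equal parts. Lemma 4, applied to each part, gives $P(R<J)\le C_J/D+J4^{-N}$, where $C_J$ depends on $J$. For $T\le c_\eta n^\gamma$, estimate (5.3) gives
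$$P(\mathcal B)\le CD/K+CDc_\eta(K^4D)^{d/H}+Cn2^{-n/2}.$$
Choose $J$, $D$ and $K$ large, in this order. Then choose $c_\eta$ small and $n_\eta$ large. This makes $1-\pi\le\eta$.

*Step 5: proof of (ii).* Now $n^{d/H}\le M\le C_22^{n/4}$. Take $D=1$ and $\delta=c'M^{-H/d}$, with $c'\in(0,1]$ to be fixed. For large $n$ this is an admissible value of $\delta$.

Since $\delta n\le1$, Lemma 4 gives $P(R\ge1)\ge c_2\delta n$ with $c_2>0$ independent of $K$ and $c'$: consider separately $P_0\le1/2$ and $P_0>1/2$. In (5.3) choose $K$ large and then $c'$ small. As $2^{-n/2}=o(\delta)$, we obtain $P(\mathcal B)\le c_2\delta n/2$ for large $n$. By (5.4),
$$c_2\delta n\le P(R\ge1)\le(1+C)\pi+P(\mathcal B).$$
Hence $\pi\ge cnM^{-H/d}\ge c(n^\gamma/T)^{H/d}$. ∎

## 6. Grenade explosion steps

In the grenade explosion method [2], a displacement of unit explosion length has coordinates $\operatorname{sign}(V_i)|V_i|^p$. Here the $V_i$ are independent and uniform on $[-1,1]$, and $p\ge1$. We determine the effect of $p$ when this displacement is used in (1.1). The interaction between grenades is not part of this statement.

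**Theorem 3.** *Assume (A). Let $X_0$ be uniform on $A$, and let the steps be independent with the above distribution and fixed $p$. Then*
$$\frac{\log e_T}{\log T}\longrightarrow-\frac{pH}d\quad\text{in probability}.$$

**Proof.** On $[-1,1]^d$ the step density is
$$(2p)^{-d}\prod_i|y_i|^{1/p-1}\ge(2p)^{-d}|y|^{d/p-d}.$$
Thus (B) holds for every $n$, with $\kappa=(2p)^{-d}2^{-nd/p}$. Fix $\eta\in(0,1/2)$ and take $n=\lfloor(1-\eta)(p/d)\log_2T\rfloor$. Then $\kappa T$ has order $T^\eta$. Theorem 1 gives $e_T\le T^{-(1-\eta)pH/d+o(1)}$ with probability tending to one.

Conversely, take $N=n=\lceil(1+\eta)(p/d)\log_2T\rceil$ and $r=r_{n-1}$. By (4.2), $a_{n-1}>n^{-2}$ with probability tending to one. On this event, $e_T\le n^{-2}r^H$ forces $X_T\in B(z^\star,r)$.

The coordinates of a step are independent, symmetric and unimodal. Given the field, each trial point therefore hits this ball with probability at most $r^{d/p}$. The probability of reaching it by time $T$ is at most $(2r)^d+Tr^{d/p}$, which tends to zero. Letting $\eta\to0$ completes the proof. ∎

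Every polynomial order of convergence in probability is thus obtained by a suitable choice of $p$.

## 7. Evolution strategy (1+1)

The isotropic strategy $(1+1)$ is (1.1) with $Y_t=\sigma_tG_t$, where the $G_t$ are independent standard Gaussian vectors and $\sigma_t>0$. With success-based adaptation it converges linearly on smooth strongly convex functions, see [12]. On the fields considered here, no adaptation rule achieves linear convergence. Put $\beta=H/(H+d)$.

**Theorem 4.** *Assume (A).*

(a) *If the step sizes are deterministic, or independent of the field and of $(G_t)$, then $t^{-\beta}\log(1/e_t)$ is bounded above in probability as $t\to\infty$.*

(b) *Let $\sigma_t=2^{-J_t}$, where the $J_t$ are drawn independently and uniformly from $\{0,\dots,\lceil t^\beta\rceil\}$. Then*
$$\lim_{\eta\downarrow0}\limsup_{t\to\infty}P\big(\log(1/e_t)<\eta t^\beta\big)=0,$$
*and almost surely $\liminf_t(\log t)^2t^{-\beta}\log(1/e_t)>0$.*

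(c) *For every adaptive step-size rule, $t^{-H/d}\log(1/e_t)$ is bounded above in probability as $t\to\infty$. In particular, $P(\limsup_te_t^{1/t}<1)=0$. Moreover, for small $\varepsilon$ the expected first time at which $e_t\le\varepsilon$ is at least $\varepsilon^{-(d-H)/(4d)}$.*

**Proof.** Condition (C) holds for all step sizes. Apply Theorem 2(i) with $n=\lceil(t/c_\eta)^{1/\gamma}\rceil$. This proves (a), after conditioning on the step sizes, and the first assertion of (c). Since $H<d$, the second assertion of (c) follows.

For the third, put $n=\lfloor\log_2(1/\varepsilon)\rfloor$ and $T=\lfloor2^{n/4}\rfloor$. By Theorem 2(ii), the expected time is at least
$$TP(e_T>2^{-n})\ge cnT^{1-H/d},$$
which exceeds the stated bound for small $\varepsilon$.

For (b), let $(\log t)^{-2}\le\eta\le1/2$ and $n=\lfloor\eta t^\beta\rfloor$. The steps with indices in $[t/2,t)$ satisfy (B) with $\kappa=ct^{-\beta}$. Apply Theorem 1 to these steps. For large $t$ it gives $\log(1/e_t)\ge c\eta t^\beta$, except with probability at most
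$$C\eta t^\beta\,t^{-(1-\beta)H/d}=C\eta .$$
This proves the first assertion. For the second, take $t=2^j$ and $\eta=(\log t)^{-2}$, and use the Borel–Cantelli lemma and the monotonicity of $e_t$. ∎
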